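# Sharp Error Asymptotics for On-Off Discretizations of Parabolic Boundary Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat equation on a smooth bounded domain of any dimension is controlled by finitely many smooth Neumann actuators with box constraints. We determine how accurately its terminal states can be reproduced by controls that take only the two extreme values. Consider the states reachable with a given positive margin to the bounds. On the best grid with $n$ cells, fixed in advance, their worst-case error is $\exp(-(\kappa+o(1))n^{1/3})$ with $\kappa^3=\frac94\pi^2\ln 2$. This matches the metric entropy of the reachable set, whose asymptotics we also determine. With $n$ free switching points per actuator no margin is needed. The worst-case error in the terminal state, and in the optimal value of the unregularized tracking problem, is then $\exp(-(\frac{\sqrt3}{2}\pi+o(1))\sqrt n)$. Both constants are independent of the domain, the horizon and the actuators.

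**Keywords:** *Heat equation, control constraints, non-uniform grids, on-off controls, error estimates, metric entropy.*

**MSC 2020:** Primary 49M25, secondary 93B03, 41A46, 49J30

## 1. Introduction

We study the best possible accuracy of a control discretization for the problem

$$(\mathrm P):\quad\begin{cases}\min\ J(u)=\frac12\|y(T,\cdot)-y_d\|_Y^2\\ \text{subject to (1.1) and } u\in C_1,\end{cases}$$

governed by the heat equation

$$\begin{aligned}y_t&=\Delta y&&\text{in }(0,T)\times\Omega\\ \partial_{\mathbf n}y&=\textstyle\sum_{i=1}^m u_i(t)g_i(x)&&\text{on }(0,T)\times\Gamma\\ y(0,\cdot)&=0&&\text{in }\Omega.\end{aligned}\tag{1.1}$$

Here $Y=L^2(\Omega)$, $y_d\in Y$, and

$$C_\mu=\{u\in L^\infty(0,T)^m:\ |u_i|\le\mu\ \text{a.e.},\ i=1,\dots,m\}.$$

A nonzero initial state and other constant bounds only shift $y_d$ and rescale the $g_i$.

Only the control is discretized. For a grid $\sigma:\ 0=t_0<\dots<t_n=T$, let $Q_\sigma$ be the set of *on-off controls*, which are constant on every cell and take values in $\{-1,1\}^m$. Let $Q^n$ be the set of controls with values in $\{-1,1\}^m$ whose components switch at most $n$ times each, at arbitrary points. This gives two discrete problems,

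$$(\mathrm P_\sigma):\ \min_{q\in Q_\sigma}J(q),\qquad\qquad(\mathrm P^n):\ \min_{q\in Q^n}J(q).$$

Rösch [14] treated the one-dimensional problem with a Tikhonov term and piecewise linear controls. He showed that the grid $t_j=T-T(1-j/n)^4$ compensates for the singularity of the adjoint state at $T$ and gives the order $\frac32$ for the control. This raises the question of how much a non-uniform grid can achieve at best. We answer it for on-off controls, with the error measured in the terminal state.

Estimates for parabolic bang-bang problems usually give algebraic orders under structural assumptions, see for instance [3]. For on-off controls on a given grid, sum-up rounding gives estimates of first order, see Sager, Bock and Diehl [15] and Hante and Sager [9]. Computations based on switching points appear in Schittkowski [16] and Dhamo and Tröltzsch [4]. Christof [1] proved that optimal controls can switch infinitely often, so $(\mathrm P^n)$ need not be exact for any $n$.

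The closest results on faster convergence come from two other areas. Root-exponential decay of the singular values of related Hankel operators and Gramians is known, see Widom [17] and Grubišić and Kressner [7]. These results involve no control constraints. For bandlimited signals, Daubechies and DeVore [2] constructed one-bit approximations of every order, and Güntürk [8] obtained exponential accuracy. Those schemes use uniform grids, on which the rate given by the metric entropy cannot be attained, see Krahmer and Ward [10].

We show that for (1.1) a suitable non-uniform grid does attain the entropy rate. Suppose that accuracy $\varepsilon$ is required. A correction of size $w$ then has to be right in only about $\frac{4}{3\pi^2}\ln^2(w/\varepsilon)$ directions. We assign one short cell to each such direction and each binary digit. The total number of cells is asymptotically the entropy per actuator.

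The results concern terminal states and optimal values, not the distance between controls. On fixed grids they require a margin $\mu<1$ and very short cells. We show that neither requirement can be dropped.

Section 2 states the main results, and Section 3 collects the auxiliary results. The error estimates are proved in Section 4. Section 5 gives three examples.

## 2. Terminal states and main results

The following is assumed throughout.

**Assumption (A):** $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain with $C^\infty$ boundary $\Gamma$. The real functions $g_1,\dots,g_m\in C^\infty(\Gamma)$ are linearly independent.

For $d=1$, the boundary carries the counting measure. Let $(\lambda_j,v_j)$ be the eigenvalues and real orthonormal eigenfunctions of $-\Delta$ with Neumann conditions. Put $\mathbf g_j=\big(\int_\Gamma g_iv_j\big)_{i=1}^m\in\mathbb R^m$. Testing (1.1) with $v_j$ shows that the terminal value of the weak solution is

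$$Su=\sum_j\big(\hat u(\lambda_j)\cdot\mathbf g_j\big)v_j,\qquad \hat u(\lambda)=\int_0^Te^{-\lambda(T-t)}u(t)\,dt.\tag{2.1}$$

Let $R_\mu=SC_\mu$. Its entropy $H_\mu(\varepsilon)$ is the binary logarithm of the least number of balls of radius $\varepsilon$ in $Y$ that cover $R_\mu$. The error of the best fixed grid is

$$E_n(\mu)=\inf_\sigma\ \sup_{u\in C_\mu}\ \min_{q\in Q_\sigma}\|Su-Sq\|_Y,$$

where $\sigma$ runs through the grids with at most $n$ cells.

**Theorem 2.1.** *Suppose that* (A) *holds and $0<\mu<1$. Then*

$$\lim_{n\to\infty}n^{-1/3}\ln\frac1{E_n(\mu)}=\Big(\frac{9\pi^2\ln2}{4}\Big)^{1/3}\tag{2.2}$$

*and*

$$\lim_{\varepsilon\to0}\frac{H_\mu(\varepsilon)}{\ln^3(1/\varepsilon)}=\frac{4m}{9\pi^2\ln2}.\tag{2.3}$$

Thus a single grid lets $(\mathrm P_\sigma)$ reach every target $y_d\in R_\mu$ with the accuracy (2.2). The set $Q_\sigma$ has $2^{mn}$ elements. By (2.3), no other set of $2^{mn}$ controls gives a larger constant in (2.2).

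For free switching points we put

$$F_n=\sup_{u\in C_1}\inf_{q\in Q^n}\|Su-Sq\|_Y,\qquad D_n=\sup_{\operatorname{dist}(y_d,R_1)\le1}\Big(\inf_{Q^n}J-\min_{C_1}J\Big).$$

**Theorem 2.2.** *Suppose that* (A) *holds. Then*

$$\lim_{n\to\infty}n^{-1/2}\ln\frac1{F_n}=\lim_{n\to\infty}n^{-1/2}\ln\frac1{D_n}=\frac{\sqrt3}{2}\pi.\tag{2.4}$$

Nothing is assumed here about the regularity of $y_d$ or the switching structure of optimal controls. The same tools give the best exponent of $n$ for piecewise linear controls.

**Theorem 2.3.** *Suppose that* (A) *holds. There are $c,c_0>0$ with the following property. Let $0<\mu<1$, $n\ge6$, $h=c_0\sqrt{(1-\mu)/n}$, and*

$$t_j=T-T/\cosh(jh)\quad(j<n),\qquad t_n=T.$$

*For every $u\in C_\mu$ there is a continuous $v\in C_1$, piecewise linear on this grid, with*

$$\|Su-Sv\|_Y\le c\exp\big(-\tfrac12c_0\sqrt{(1-\mu)n}\big).\tag{2.5}$$

*For fixed $\mu$, every linear space of controls of dimension at most $m(n+1)$ has worst-case error at least $\exp(-(\frac{\sqrt3}2\pi+o(1))\sqrt n)$ on $R_\mu$.*

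## 3. Auxiliary results

We set

$$\gamma=\frac34,\qquad c_*=\frac1{\pi^2\gamma}=\frac4{3\pi^2}.$$

Generic constants $c>0$ may depend on the data and on parameters that have been fixed. They never depend on $n$, on the accuracy parameter $\ell$, or on the controls.

For $\operatorname{Re}s>0$ let $k_i(s)=\sum_je^{-\lambda_js}(\int_\Gamma g_iv_j)v_j$. We introduce a new time variable $\xi$ by

$$t=T-T/\cosh\xi,\qquad 0\le\xi<\infty,$$

and regard controls as functions of either variable. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to $\xi\in(0,\infty)$. For $z\in Z=Y^m$ define the weighted adjoint trace

$$P_z(\xi)=\frac{T\sinh\xi}{\cosh^2\xi}\sum_{i=1}^m\big(k_i(T/\cosh\xi),z_i\big)_Y,\qquad\mathcal P=\{P_z:\|z\|_Z\le1\}.$$

For a bounded *scalar* control $u$, let $\mathcal Su=\big(\int_0^Tk_i(T-t)u(t)\,dt\big)_{i=1}^m\in Z$. Then

$$(\mathcal Su,z)_Z=\int_0^\infty P_zu\,d\xi.$$

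Vector controls satisfy $\|Su\|_Y\le\sum_i\|\mathcal Su_i\|_Z$. It therefore suffices to prove upper bounds for $\mathcal S$. We will use the separation formula

$$\operatorname{dist}(x,D)=\sup_{\|z\|_Z\le1}\Big[(x,z)_Z-\max_{x'\in D}(x',z)_Z\Big]\tag{3.1}$$

for compact convex sets $D\subset Z$.

**Lemma 3.1.** *For $\lambda\ge1$ we have*

$$\sum_j\frac{|\mathbf g_j|^2}{\lambda_j+\lambda}\le c\lambda^{-1/2}.\tag{3.2}$$

*Every $P\in\mathcal P$ is odd and holomorphic in $|\operatorname{Im}\xi|<\frac\pi2$. For $\theta<\frac\pi2$ it satisfies*

$$|P(\xi)|\le c_\theta e^{-\gamma|\operatorname{Re}\xi|}\qquad(|\operatorname{Im}\xi|\le\theta).\tag{3.3}$$

**Proof.** The trace inequality gives $\|v\|_{L^2(\Gamma)}^2\le c\lambda^{-1/2}(\|\nabla v\|^2+\lambda\|v\|^2)$. Inserting the partial sums of $\sum_j(\lambda_j+\lambda)^{-1}(\int_\Gamma g_iv_j)v_j$ proves (3.2).

Since $e^{-2\lambda_jx}\le(1+\lambda_jx)^{-1}$, the function $k_i$ is holomorphic with $\|k_i(s)\|\le c(1+(\operatorname{Re}s)^{-1/4})$. For $x=\operatorname{Re}\xi$ and $|\operatorname{Im}\xi|\le\theta$ we have $\operatorname{Re}\cosh\xi\ge\cos\theta\cosh x$ and $|\cosh\xi|,|\sinh\xi|\le\cosh x$. These inequalities give (3.3). ∎

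In particular, for $P\in\mathcal P$ and $\ell>0$,

$$\sup_{\xi\ge\ell/\gamma}|P|+\int_{\ell/\gamma}^\infty|P|\le ce^{-\ell},\qquad\|P\|_1\le c\ell\|P\|_\infty+ce^{-\ell}.\tag{3.4}$$

**Lemma 3.2.** *Let $p\in\{1,\infty\}$. Let $f$ be holomorphic near the strip $|\operatorname{Im}\xi|\le1$, with $\|f(\cdot+i\eta)\|_{L^p(\mathbb R)}\le M$ for $|\eta|\le1$. Then, for $\ell\ge2$,*

$$\|f^{(r)}\|_{L^p(\mathbb R)}\le c_{r,M}\,\ell^r\big(\|f\|_{L^p(\mathbb R)}+e^{-\ell}\big).$$

*In particular, $\|P^{(r)}\|_p\le c_r\ell^r(\|P\|_p+e^{-\ell})$ for $P\in\mathcal P$.*

**Proof.** Put $a=\|f\|_{L^p(\mathbb R)}+e^{-\ell}$. The three lines theorem gives

$$\|f(\cdot+i\eta)\|_{L^p(\mathbb R)}\le a(M/a)^{|\eta|}\le e\max(M,1)\,a\qquad(|\eta|\le1/\ell).$$

For $p=1$ it is applied to $\zeta\mapsto\int f(x+\zeta)\phi(x)\,dx$, with $|\phi|\le1$ of compact support. Cauchy's formula on circles of radius $1/\ell$ completes the proof. ∎

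The next lemma is the classical choice of Fekete points.

**Lemma 3.3.** *Let $V$ be a $K$-dimensional space of real functions on a set $\Xi$. Suppose that $\Xi$ is finite, or that $\Xi=[0,\infty)$ and the functions are continuous and tend to zero. Then there are a set $X\subset\Xi$ of $K$ points and a basis $(\varphi_x)_{x\in X}$ of $V$ with $\varphi_x(x')=\delta_{xx'}$ on $X$ and $|\varphi_x|\le1$ on $\Xi$.*

**Proof.** Choose the points to maximize the absolute value of the interpolation determinant, and apply Cramer's rule. ∎

We now count the directions that matter at accuracy $e^{-\ell}$. The distribution of the nodes is the one used by Ganelius [6] in rational approximation.

**Lemma 3.4.** *For every $\ell>0$ there is a space*

$$V_\ell=\operatorname{span}\{\psi(\xi)e^{2\beta j\xi}:0\le j<K(\ell)\}\subset L^1(0,\infty)\cap L^\infty(0,\infty),$$

*with $\beta>0$ and a continuous $\psi>0$ depending on $\ell$, such that every $P\in\mathcal P$ admits a $v\in V_\ell$ with*

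$$\|P-v\|_1+\|P-v\|_\infty\le e^{-\ell}.$$

*The function $K$ is nondecreasing, and $\limsup_{\ell\to\infty}K(\ell)/\ell^2\le c_*$.*

**Proof.** Fix $\theta<\frac\pi2$ and put $\beta=\pi/(4\theta)$. For distinct real nodes $\xi_1,\dots,\xi_K$ let

$$\Pi(\zeta)=\prod_j\tanh\beta(\zeta-\xi_j).$$

Then $|\Pi|=1$ on the lines $|\operatorname{Im}\zeta|=\theta$. For real $\xi$ different from the nodes, we integrate

$$\frac{e^{\gamma\zeta}P(\zeta)}{\Pi(\zeta)}\,\frac{\beta}{\sinh\beta(\zeta-\xi)}$$

over the boundary of the strip. By (3.3), the integral is bounded independently of $\xi$, $P$ and the nodes. The residue theorem gives

$$|P(\xi)-v(\xi)|\le c\,e^{-\gamma\xi}|\Pi(\xi)|,\qquad v(\xi)=e^{-\gamma\xi}\sum_j\frac{\alpha_j\Pi(\xi)}{\sinh\beta(\xi-\xi_j)},\tag{3.5}$$

with real $\alpha_j$ independent of $\xi$. The function $v$ has the required form with $\psi(\xi)=e^{(\beta-\gamma)\xi}\prod_j(e^{2\beta\xi}+e^{2\beta\xi_j})^{-1}$.

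To choose the nodes, fix $M>0$ and let

$$\Phi_M(x)=\min\{M,\ln|\coth\beta x|\}\,\mathbf 1_{|x|\le M},\qquad I=\int_{\mathbb R}\Phi_M.$$

Then $I\to\pi^2/(4\beta)$ as $M\to\infty$. For $\Lambda>0$ put $\varrho(x)=\gamma I^{-1}(\Lambda-x)_+$. The nodes are the points $x\in[-M,\Lambda]$ at which $\int_{-M}^x\varrho$ is an integer. Thus $K\le1+\gamma(\Lambda+M)^2/(2I)$.

Every interval $I'\subset[-M,\infty)$ contains at least $\int_{I'}\varrho-1$ nodes. The superlevel sets of $\Phi_M$ are symmetric intervals. Integrating over the levels, we obtain for $\xi\ge0$

$$-\ln|\Pi(\xi)|\ge\sum_j\Phi_M(\xi-\xi_j)\ge\int\Phi_M(\xi-x)\varrho(x)\,dx-M\ge\gamma(\Lambda-\xi)-M.$$

Since also $|\Pi(\xi)|\le1$, (3.5) yields $|P-v|\le c\min(e^{-\gamma\Lambda},e^{-\gamma\xi})$. For $\gamma\Lambda=\ell+2\ln\ell$ and large $\ell$, this gives the required accuracy with $K\le(1+o(1))\ell^2/(2\gamma I)$.

Finally, let $K(\ell)$ be the least dimension of a space of the stated form with this accuracy. Letting $M\to\infty$ and $\theta\to\frac\pi2$ gives $I\to\pi^2/2$, and the assertion follows. ∎

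The margin to the bounds enters through the next two lemmas.

**Lemma 3.5.** *There are $c,c_1>0$, depending only on the data, with the following property. Let $0<\mu<\mu'\le1$, $\ell\ge2$ and $0<h\ell\le c_1(\mu'-\mu)$. Let finitely many measurable functions $e_j\ge0$ on $[0,\infty)$ be given, each vanishing outside an interval of length $2h$, such that*

$$\sum_je_j\le1,\qquad\int_0^{\ell/\gamma}\Big(1-\sum_je_j\Big)d\xi\le h.$$

*If $|u|\le\mu$, and $b$ is bounded with $\|b\|_1\le h$, then there are numbers $|a_j|\le\mu'$ with*

$$\Big\|\mathcal S\Big(u-b-\sum_ja_je_j\Big)\Big\|_Z\le ce^{-\ell}.$$

**Proof.** Let $P\in\mathcal P$. If $P$ has no zero in the interval belonging to $e_j$, then $|\int Pe_j|=\int|P|e_j$. Otherwise $|P(\xi)|\le\int_{x\ge0,\,|x-\xi|\le2h}|P'(x)|\,dx$ on this interval. Summation gives

$$\sum_j\Big|\int Pe_j\Big|\ge\int|P|\sum_je_j-4h\|P'\|_1\ge\|P\|_1-5h\|P'\|_1-ce^{-\ell}.$$

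Here we used $\|P\|_\infty\le\|P'\|_1$ and (3.4). Consequently,

$$\int P(u-b)-\mu'\sum_j\Big|\int Pe_j\Big|\le-(\mu'-\mu)\|P\|_1+6h\|P'\|_1+ce^{-\ell}.$$

By Lemma 3.2 the right side is at most $ce^{-\ell}$ if $c_1$ is small. Now apply (3.1). ∎

The following rounding result is due to Daubechies and DeVore [2]. We include a short proof by the method of Güntürk [8].

**Lemma 3.6.** *Let $0<\mu'<1$ and let $r\ge2$ be an integer. Let $I_0\subset[0,h]$ be an interval, $I_j=I_0+jh$, and $|a_j|\le\mu'$ for $j\ge0$. Then there are $q_j\in\{-1,1\}$ such that*

$$\Big|\sum_{j\ge0}(a_j-q_j)\int_{I_j}P\Big|\le c_{r,\mu'}h^r\|P^{(r)}\|_1\qquad\text{for all }P\in\mathcal P.$$

**Proof.** Let $f_1,\dots,f_r$ be the weights for polynomial extrapolation to $0$ from the integer nodes $(n_i)=(1,M,2M,\dots,(r-1)M)$. They tend to $(1,0,\dots,0)$ as $M\to\infty$. Fix $M$ with $\sum|f_i|\le2-\mu'$.

Put $s_j=0$ for $j<0$. With the convention $\operatorname{sign}0=1$, define

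$$q_j=\operatorname{sign}\Big(a_j+\sum_if_is_{j-n_i}\Big),\qquad s_j=a_j+\sum_if_is_{j-n_i}-q_j.$$

Induction gives $|s_j|\le1$. The sum in the assertion equals

$$\sum_{j\ge0}s_j\int_{I_j}\Big(P(\xi)-\sum_if_iP(\xi+n_ih)\Big)d\xi.$$

By Taylor's formula, the integrand is bounded by $ch^{r-1}\int_\xi^{\xi+rMh}|P^{(r)}|$. ∎

For the lower bounds we need to recover $\hat u(\lambda)$ from the terminal state, also between the eigenvalues.

**Lemma 3.7.** *For all sufficiently large $\ell$, all $u\in C_1$ and all $\lambda\ge\ell^8$,*

$$\lambda^{1/4}|\hat u(\lambda)|\le c\,\ell^{3/2}\big(\|Su\|_Y+e^{-\ell}\big).$$

**Proof.** Put $\delta=\ell^{-3}$. We first show that, for $\lambda\ge\ell^7$ and unit vectors $e\in\mathbb R^m$,

$$\sum_j\pi_j\,(e\cdot\mathbf g_j)^2\ge c,\qquad\text{where }\ \pi_j=\frac{\delta\lambda^{3/2}}{(\lambda_j-\lambda)^2+\delta^2\lambda^2}.\tag{3.6}$$

Let $g=\sum e_ig_i$, $\zeta=\lambda(1+i\delta)$ and $\omega=-i\sqrt\zeta$. Then $\operatorname{Re}\omega\ge c\delta\sqrt\lambda$ and $\delta\sqrt\lambda\ge\sqrt\ell$. The function

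$$\phi=\sum_j\frac{e\cdot\mathbf g_j}{\lambda_j-\zeta}\,v_j\in H^1(\Omega)$$

solves $(-\Delta-\zeta)\phi=0$, $\partial_{\mathbf n}\phi=g$.

Let $d_\Gamma$ be the distance to $\Gamma$. Extend $g$ to a smooth function $\tilde g$ with $\partial_{\mathbf n}\tilde g=0$, supported in a collar where $d_\Gamma$ is smooth. The extension is chosen linearly in $e$. Then $\phi_0=\omega^{-1}\tilde ge^{-\omega d_\Gamma}$ has Neumann data $g$, and

$$f:=(-\Delta-\zeta)\phi_0=e^{-\omega d_\Gamma}\big(2\nabla\tilde g\cdot\nabla d_\Gamma+\tilde g\Delta d_\Gamma-\omega^{-1}\Delta\tilde g\big).$$

Hence $\|f\|^2+\lambda\|\phi_0\|^2\le c/(\delta\sqrt\lambda)$ in $L^2(\Omega)$. Self-adjointness gives $\|\phi-\phi_0\|\le\|f\|/(\delta\lambda)\le\lambda^{-1/2}\|f\|$. By Green's formula,

$$\sum_j\frac{(e\cdot\mathbf g_j)^2}{\lambda_j-\zeta}=\int_\Gamma g\phi=\int_\Gamma g\phi_0-\int_\Omega f\phi=\frac{\|g\|_{L^2(\Gamma)}^2}{\omega}+O\Big(\frac1{\delta\lambda}\Big).$$

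We take imaginary parts and multiply by $\sqrt\lambda$. This shows that the sum in (3.6) equals $\|g\|_{L^2(\Gamma)}^2+O(\ell^{-1/2})$. Since the $g_i$ are independent, (3.6) follows.

Now set

$$U(\lambda)=\lambda^{1/4}\Big(\frac\lambda{\lambda+\ell^7}\Big)^{2\ell}\hat u(\lambda),\qquad M=\max_{\lambda\ge0}|U(\lambda)|.$$

Since $|\hat u(\lambda)|\le c\min(1,1/\operatorname{Re}\lambda)$, the function $U(e^\tau)$ is bounded in $|\operatorname{Im}\tau|\le1$, uniformly in $\ell$ and $u$. The middle factor of $U$ is at least $e^{-2}$ for $\lambda\ge\ell^8$. It therefore suffices to bound $M$, and we may assume $M>e^{-\ell}$.

On $[0,\ell^7]$ we have $|U|\le c\,4^{-\ell}$. The maximum is thus attained at some $\lambda\ge\ell^7$, and we use this $\lambda$ in (3.6). Lemma 3.2 for $U(e^\tau)$ and the bound $|U|\le M$ give

$$|U(\lambda_j)-U(\lambda)|\le c\ell M\,\frac{|\lambda_j-\lambda|}{\lambda_j+\lambda}.$$

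By (3.2) it follows that $\sum_j\pi_j|U(\lambda_j)-U(\lambda)|^2|\mathbf g_j|^2\le c\ell^2\delta M^2$. Moreover, $\pi_j\lambda_j^{1/2}\le c/\delta$. Using (3.6) with $e=U(\lambda)/M$, the triangle inequality and (2.1), we find

$$M\le c\Big(\sum_j\pi_j\,(U(\lambda_j)\cdot\mathbf g_j)^2\Big)^{1/2}+c\ell^{-1/2}M\le c\ell^{3/2}\|Su\|_Y+c\ell^{-1/2}M.$$

The last term is absorbed for large $\ell$. ∎

**Lemma 3.8.** *For large $\ell$ there is a space $W\subset L^\infty(0,T)$ of dimension $(c_*+o(1))\ell^2$ such that*

$$\|Su\|_Y\ge\ell^{-4}e^{-\ell}\max_i\|u_i\|_\infty\qquad\text{for all }u\in W^m.$$

**Proof.** Put $\varrho(x)=\frac2{\pi^2}(\ell-\gamma x)_+$ and $\tau_1=8\ln(2\ell)$. Let $\tau_1<\dots<\tau_K$ be the points $x\in[\tau_1,\ell/\gamma]$ at which $\int_{\tau_1}^x\varrho$ is an integer. Then $K=(c_*+o(1))\ell^2$. With $a_j=e^{\tau_j}$ define

$$f_j(\lambda)=\frac{a_j}{(\lambda+a_j)^2}\prod_{i\ne j}\frac{\lambda-a_i}{\lambda+a_i}.$$

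Let $\chi_j$ be the inverse Laplace transform of $f_j$. On the line $\operatorname{Re}\lambda=-\ell^2$, the product has modulus at most $(1+3\ell^{-6})^K=1+o(1)$. The modulus of the first factor has integral $\pi+o(1)$ on this line. The inversion formula therefore gives $|\chi_j(s)|\le e^{-\ell^2s}$.

The function $\Phi(x)=\ln|\coth(x/2)|$ decreases in $|x|$ and has integral $\pi^2/2$. We compare each node $\tau_i$, $i\ne j$, with the adjacent interval in the direction of $\tau_j$. Since $\varrho$ is Lipschitz, this gives

$$\sum_{i\ne j}\Phi(\tau_j-\tau_i)\le\int_{\mathbb R}\Phi(\tau_j-x)\varrho(x)\,dx\le\ell-\gamma\tau_j+c.$$

Hence $a_j^{1/4}|f_j(a_j)|\ge ce^{-\ell}$, whereas $f_j(a_i)=0$ for $i\ne j$.

Let $u(t)=\sum_j\alpha_j\chi_j(T-t)$ with $\alpha_j\in\mathbb R^m$, normalized so that $\max_j|\alpha_j|=|\alpha_i|=1/K$. Then $u\in C_1$, and

$$a_i^{1/4}|\hat u(a_i)|\ge ce^{-\ell}/K-e^{-T\ell^2}.$$

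The last term accounts for truncating the Laplace integrals at $T$. Lemma 3.7, with $2\ell$ in place of $\ell$, gives $\|Su\|_Y\ge c\ell^{-7/2}e^{-\ell}$. The functions $\chi_j(T-\cdot)$ are therefore independent, and their span $W$ has the required property. ∎

As a consequence, for fixed $\mu>0$ and every $k\ge1$, the set $R_\mu$ contains a $k$-dimensional ball with center $0$ and a radius $\rho_k>0$ satisfying

$$\ln\frac1{\rho_k}\le(1+o(1))\sqrt{\frac k{mc_*}}\qquad(k\to\infty).\tag{3.7}$$

## 4. Error estimates

**Proof of Theorem 2.1.** Steps 1 to 3 construct the grid and the controls. Step 4 proves the converse. We fix an integer $A\ge5$ and let $\ell$ be large, depending on $A$ and $\mu$.

*Step 1: The grid.* We work in the variable $\xi$. Put

$$h=\ell^{-5/4},\qquad N=\Big\lceil\frac\ell{\gamma h}\Big\rceil,\qquad I_j=[jh,(j+1)h-\ell^{-4}).$$

The rest of $[0,Nh)$ consists of $N$ *gaps* of total length $N\ell^{-4}\le h$. Further, let

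$$w_k=\ell^{-A(k+1)},\qquad\ell_k=\ell+\ln w_k,\qquad B=\lceil(A+3)\log_2\ell\rceil.$$

Let $k^*$ be the largest $k$ with $\ell_k>0$. Then $k^*\le\ell/(A\ln\ell)$.

For $1\le k\le k^*$, apply Lemma 3.3 to the restrictions of the functions in $V_{\ell_k}$ to

$$\Xi_k=\{jh-k\ell^{-5}:1\le j\le N\}.$$

We obtain a set $X_k\subset\Xi_k$ with $\#X_k\le K(\ell_k)\le c\ell^2$, together with functions $\varphi_x$ for $x\in X_k$. The intervals $[x-w_k,x+w_k)$, $x\in X_k$, are called the *blocks of level $k$*. Since $w_k\le\ell^{-10}$, all blocks are disjoint and lie in the gaps.

We divide each block of level $k$, from left to right, into $B+1$ cells of lengths

$$w_k,\ \tfrac12w_k,\ \dots,\ 2^{1-B}w_k,\ 2^{1-B}w_k.$$

Every number in $[-2w_k,2w_k]$ is within $2^{1-B}w_k$ of a signed sum of these lengths.

The grid consists of the endpoints of these cells, the endpoints of $I_0,\dots,I_{N-1}$, and $Nh$. Its last cell is $[Nh,\infty)$. It does not depend on the control to be approximated. The numbers $\ell_k$ have spacing $A\ln\ell$, so $\sum_k\ell_k^2\le\ell^3/(3A\ln\ell)$. By Lemma 3.4, the number of cells is at most

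$$2N+1+(B+2)\sum_{k\le k^*}K(\ell_k)\le\Big(\frac{A+3}A\cdot\frac{c_*}{3\ln2}+o(1)\Big)\ell^3.\tag{4.1}$$

*Step 2: A first approximation.* Let $u$ be scalar with $|u|\le\mu$. Define $b=-1$ on the right halves of all blocks, $b=1$ on the rest of the gaps, and $b=0$ elsewhere. Then $\|b\|_1\le h$, and $b$ has mean zero on every block.

Lemma 3.5, with $\mu'=(1+\mu)/2$ and $e_j=\mathbf 1_{I_j}$ for $j<N$, provides coefficients $a_j$. We set $a_j=0$ for $j\ge N$ and apply Lemma 3.6 with $r=8A+8$. Let $q^1$ equal $q_j$ on $I_j$ for $j<N$, $b$ on the gaps, and $1$ on the last cell.

By Lemma 3.2 and (3.4),

$$h^r\|P^{(r)}\|_1\le c\ell^{-2A-1}\|P\|_\infty+ce^{-\ell}.$$

The region $\xi\ge Nh$ contributes at most $ce^{-\ell}$. Hence the estimate

$$\Big|\int_0^\infty P(u-q^k)\,d\xi\Big|\le w_k\|P\|_\infty+\eta_k\qquad\text{for all }P\in\mathcal P\tag{4.2}$$

holds for $k=1$ with $\eta_1=ce^{-\ell}$.

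*Step 3: Successive corrections.* Let $k\le k^*$. Suppose that $q^k$ is an on-off control on the grid which satisfies (4.2) and equals $b$ on all blocks of level at least $k$.

Every point of $[0,Nh]$ is within $h$ of $\Xi_k$, and $h\ell\to0$. Lemma 3.2 and (3.4) therefore imply

$$\|P\|_\infty\le2\max_{\Xi_k}|P|+ce^{-\ell}.$$

We insert this in (4.2). We then apply (3.1) to $2w_k$ times the absolutely convex hull of the vectors that represent the functionals $z\mapsto P_z(x')$, $x'\in\Xi_k$. This gives numbers $s_{x'}$ with $\sum|s_{x'}|\le2w_k$ and

$$\Big|\int P(u-q^k)-\sum_{x'\in\Xi_k}s_{x'}P(x')\Big|\le\eta_k+ce^{-\ell}\qquad\text{for all }P\in\mathcal P.\tag{4.3}$$

For $x\in X_k$ put $\alpha_x=\sum_{x'}s_{x'}\varphi_x(x')$, so that $|\alpha_x|\le2w_k$. The sums $\sum s_{x'}v(x')$ and $\sum\alpha_xv(x)$ agree for $v\in V_{\ell_k}$. By Lemma 3.4,

$$\Big|\sum_{x'\in\Xi_k}s_{x'}P(x')-\sum_{x\in X_k}\alpha_xP(x)\Big|\le2w_k(1+\#X_k)e^{-\ell_k}\le c\ell^2e^{-\ell}.\tag{4.4}$$

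We obtain $q^{k+1}$ by changing $q^k$ only on the blocks of level $k$. On the block around $x$, the signs are chosen so that the integral of $q^{k+1}$ is within $2^{1-B}w_k$ of $\alpha_x$. Since $q^k$ has mean zero on this block,

$$\begin{aligned}\Big|\int P(q^{k+1}-q^k)-\sum_{x\in X_k}\alpha_xP(x)\Big|&\le c\ell^2\big(2^{-B}w_k\|P\|_\infty+w_k^2\|P'\|_\infty\big)\\&\le cw_k\big(\ell^{-A-1}+\ell^{3-2A}\big)\|P\|_\infty+ce^{-\ell}\\&\le w_{k+1}\|P\|_\infty+ce^{-\ell}.\end{aligned}$$

Together with (4.3) and (4.4), this proves (4.2) for $k+1$ with $\eta_{k+1}=\eta_k+c\ell^2e^{-\ell}$. The constant does not depend on $k$.

Since $w_{k^*+1}\le e^{-\ell}$, the final control satisfies $\|\mathcal S(u-q^{k^*+1})\|_Z\le c\ell^3e^{-\ell}$. We treat all $m$ components in this way, on the same grid. By (4.1), and since $A$ is arbitrary,

$$\liminf_{n\to\infty}n^{-1/3}\ln\frac1{E_n(\mu)}\ge\Big(\frac{3\ln2}{c_*}\Big)^{1/3}.\tag{4.5}$$

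*Step 4: The converse.* We use the classical volume argument relating widths and entropy, see [12]. By (3.7), we can successively choose orthogonal vectors $y_k\in R_\mu$ with $\|y_k\|_Y=\rho_k$.

Let $M=\lfloor mc_*\ell^2\rfloor$. By convexity and symmetry, $R_\mu$ contains the box $\{\sum_{k\le M}\alpha_ky_k:|\alpha_k|\le1/M\}$. A ball of radius $e^{-\ell}$ covers at most the $M$-dimensional volume $(2e^{-\ell})^M$ of this box. Thus

$$H_\mu(e^{-\ell})\ln2\ge\sum_{k\le M}\Big(\ell-\ln\frac1{\rho_k}\Big)-M\ln M\ge\Big(\frac{mc_*}3-o(1)\Big)\ell^3.\tag{4.6}$$

Counting the elements of $Q_\sigma$ shows that $H_\mu(\varepsilon)\le mn$ whenever $\varepsilon>E_n(\mu)$. Through this inequality, (4.5) gives the upper bound matching (4.6), and (4.6) gives the upper bound matching (4.5). Inserting $c_*=4/(3\pi^2)$ yields (2.2) and (2.3). ∎

**Proof of Theorem 2.2.** For the upper bound we use the classical argument for Markov's moment problem, see [11]. Let $u$ be scalar with $|u|\le1$. Enlarge $V_\ell$ by the integrable function $v_*=\psi e^{-2\beta\xi}$. Every nonzero element of the enlarged space has at most $K(\ell)$ zeros.

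By weak-star compactness there is a $q$ that maximizes $\int v_*q$ subject to $|q|\le1$ and $\int v(q-u)=0$ for all $v\in V_\ell$. Its moment vector is a boundary point of the convex set in $\mathbb R^{K(\ell)+1}$ formed by the moment vectors of all functions bounded by $1$. A supporting hyperplane gives a nonzero $v$ in the enlarged space with $\int vq=\|v\|_1$. Hence $q=\operatorname{sign}v$ switches at most $K(\ell)$ times.

By Lemma 3.4, $\|\mathcal S(u-q)\|_Z\le2e^{-\ell}$. This gives the first of the estimates

$$F_n\le\exp\big(-(1-o(1))\sqrt{n/c_*}\big),\qquad D_n\le F_n+\tfrac12F_n^2.\tag{4.7}$$

The second follows by approximating an optimal control of (P).

It remains to bound $D_n$ from below. Take $W$ from Lemma 3.8 and put $K=\dim W$. For $r\in Y$ write $P_r=P_{(r,0,\dots,0)}$. If $r=S(u,0,\dots,0)$ with $u\in W$, then $\|r\|_Y^2=\int P_ru$. Hence $\|P_r\|_1\ge\ell^{-4}e^{-\ell}\|r\|_Y$. By (3.4) with $2\ell$,

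$$\|P_r\|_\infty\ge c\ell^{-5}e^{-\ell}\|r\|_Y.\tag{4.8}$$

These functions $P_r$ form a space of dimension $K$. Let $x_1<\dots<x_K$ be its points from Lemma 3.3. Take the positive multiple $P=P_r$ of $\sum_j(-1)^j\varphi_{x_j}$ for which $\|r\|_Y=1$. Then $(-1)^jP(x_j)\ge\|P\|_\infty/K$.

Lemma 3.2 with $2\ell$, together with (4.8), gives $\|P'\|_\infty\le c\ell\|P\|_\infty$. Therefore $(-1)^jP\ge\|P\|_\infty/(2K)$ on an interval $[x_j,x_j+c/(K\ell)]$. If $q\in Q^n$ and $n\le K-2$, then $Pq_1\le0$ throughout one of these $K$ intervals. Consequently,

$$\int_0^\infty(|P|-Pq_1)\,d\xi\ge\frac{c\|P\|_\infty}{K^2\ell}\ge c\ell^{-10}e^{-\ell}.$$

Now put $\bar u_i(t)=\operatorname{sign}(k_i(T-t),r)_Y$ and $y_d=S\bar u+r$. For every $q\in C_1$,

$$J(q)-J(\bar u)\ge\big(r,S(\bar u-q)\big)_Y\ge\int_0^\infty(|P|-Pq_1)\,d\xi\ge0.\tag{4.9}$$

Thus $\bar u$ is optimal, and $D_n\ge c\ell^{-10}e^{-\ell}$. For any $\epsilon>0$ and large $n$, the choice $\ell=(1+\epsilon)\sqrt{n/c_*}$ ensures $n\le K-2$. Together with (4.7) and $c_*^{-1/2}=\frac{\sqrt3}2\pi$, this proves (2.4). ∎

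**Proof of Theorem 2.3.** Put $c_0=\sqrt{c_1}$ and $\ell=\gamma(n-2)h$. Then $\ell\ge nh/2$ and $h\ell\le c_1(1-\mu)$. If $\ell<2$, we take $v=0$.

Otherwise, consider the hat functions $e_0,\dots,e_{n-2}$ of the grid as functions of $\xi$. Their supports have length at most $2h$, and their sum equals $1$ on $[0,\ell/\gamma]$. Lemma 3.5 with $\mu'=1$ and $b=0$ gives (2.5).

Finally, let $k=m(n+1)+1$. The $k$-dimensional ball in (3.7) contains a vector of norm $\rho_k$ that is orthogonal to the image of the given control space. This proves the lower bound. ∎

## 5. Examples

The first example returns to the problem in [14]. The other two show that the restrictions of Theorem 2.1 are needed.

**Example 5.1.** Let $\Omega=(0,1)$, $m=1$, $g_1(0)=0$ and $g_1(1)=1$. Let $\bar u$ solve the regularized problem in [14], with the bounds normalized to $\pm1$. This control is continuous. The case that requires a graded grid there is $|\bar u(T)|<1$.

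In this case $|\bar u|\le\mu_0<1$ on some interval $[t^*,T]$. The one-dimensional heat equation is null controllable by bounded controls, see [5, 13]. Hence there is a bounded $v$ with $v=\bar u$ on $[0,t^*]$ and $Sv=0$. For small $\delta>0$, the control $\bar u-\delta v$ lies in some $C_\mu$ with $\mu<1$ and has the same terminal state as $\bar u$.

Theorems 2.1 and 2.3 therefore apply to the optimal terminal state, even if the constraints are active at earlier times. They make no statement about the Tikhonov term.

**Example 5.2.** Let the last cell of a grid $\sigma$ have a small length $\tau$, and put $\lambda=2/\tau$. Every $q\in Q_\sigma$ satisfies $|\hat q(\lambda)|\ge(1-2e^{-2})/\lambda$. Lemma 3.7 with $\ell=|\ln\tau|$ gives

$$\|Sq\|_Y\ge c\,\tau^{3/4}|\ln\tau|^{-3/2}.$$

Even for the target $y_d=0$, on-off controls thus have order at most $\frac34$ on uniform grids and at most $3$ on the grid of [14]. Every grid that attains (2.2) has a last cell shorter than $\exp(-cn^{1/3})$.

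**Example 5.3.** Without a margin, fixed grids give only algebraic accuracy. By (4.8) there are two independent functions $P_{r_1},P_{r_2}$. They are analytic, so their Wronskian has no zero on some compact interval $I\subset(0,\infty)$.

Any grid with at most $n$ cells has a cell containing an interval $I'\subset I$ of length $|I|/n$. Let $x$ be the midpoint of $I'$. Some unit vector $r$ in the span of $r_1,r_2$ satisfies $P_r(x)=0$ and $|P_r'(x)|\ge c$. Since $P_r''$ is uniformly bounded, every $q\in Q_\sigma$ satisfies $\int(|P_r|-P_rq_1)\ge cn^{-2}$ for large $n$.

With $\bar u$ as in (4.9), it follows that $\|S\bar u-Sq\|_Y\ge cn^{-2}$. Hence $E_n(1)\ge cn^{-2}$, and (2.2) fails for $\mu=1$.
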